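# Gaussian Process Optimization in Near-Optimal Time by Saturating a Few Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Calandriello et al. (2022) showed that repeated evaluations let Gaussian process optimization run for $T$ steps over $N$ candidates in time $O(T+N\gamma_T^3+\gamma_T^4)$ and $O(\gamma_T)$ batches, where $\gamma_T$ is the maximum information gain. For every kernel, we reduce the time to $\widetilde O(T+N\gamma_T+\gamma_T^\omega)$, where $\omega$ is the matrix multiplication exponent, and the number of batches to $O(\log T)$. The per-step regret guarantee of GP-UCB and the $O(\gamma_T)$ bound on switches are preserved. An elimination variant with the same cost and $O(\gamma_T)$ switches has order-optimal regret $\widetilde O(\sqrt{T\gamma_T})$ with $O(\log\log T)$ batches. The term $N\gamma_T$ is optimal up to logarithms: with fewer kernel evaluations, the worst-case regret is that of a learner with no kernel at all. The main tool is an estimator of all $N$ posterior variances, to relative accuracy, in time $\widetilde O(Nm+m^\omega)$ for a history of $m$ unique points.

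## 1 Introduction

Gaussian process optimization (GP-Opt) is an interaction between a learner and an unknown function $f$ on a set $\mathcal A$ of $N$ candidates. In each of $T$ steps the learner

1. chooses $x_t\in\mathcal A$ with the help of an acquisition function;
2. observes $y_t=f(x_t)+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,\xi^2)$;
3. updates a Gaussian process (GP) model of $f$.

Let $x^\star$ maximize $f$ and let $f^\star=f(x^\star)$. The learner pays $r_t=f^\star-f(x_t)$, and its regret is $R_T=\sum_{t\le T}r_t$. GP-UCB has regret $\widetilde O(\sqrt{T\gamma_T})$ when $f$ is drawn from the prior, and $\widetilde O(\gamma_T\sqrt T)$ when $f$ has bounded RKHS norm [2, 3]. In the second setting, elimination methods attain $\widetilde O(\sqrt{T\gamma_T})$ [4, 5], which is optimal up to logarithms [6]. We ask how much computation and interaction these guarantees require.

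### 1.1 Bottlenecks in no-regret GP optimization

The **computational bottleneck** is the cost of posterior variances. Sparse approximations reduce it: BBKB runs in time $\widetilde O(TN\gamma_T^2+T\gamma_T^3)$ [7], and approximations can be combined with elimination [8, 9]. The work closest to ours is that of Calandriello, Carratino, Lazaric, Valko and Rosasco [1]. Building on rarely switching linear bandits [3], their mini-META algorithm repeats each selected candidate until its variance falls by a constant factor. Their main theorem gives time $\widetilde O(T+\gamma_T(A+\gamma_T^3))$, where $A$ is the cost of maximizing the acquisition function. On a finite set they obtain $O(T+N\gamma_T^3+\gamma_T^4)$.

Incremental Cholesky updates remove one factor of $\gamma_T$ from the last two terms. The remaining $N\gamma_T^2$ is the cost of computing every variance just once by the usual formula. The same barrier appears in Nyström approximation, where $m$ landmarks are selected with $\widetilde O(Nm)$ kernel evaluations but $\widetilde O(Nm^2)$ arithmetic [10].

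The **feedback bottleneck** is the number of times the learner must wait for results. Variances do not depend on feedback, so several candidates can be planned together [11, 12]. BBKB and mini-META use $\widetilde O(\gamma_T)$ batches, a bound that is polynomial in $T$ for Matérn kernels. Batched pure exploration (BPE) uses $O(\log\log T)$ batches [4, 5], but it maximizes a posterior variance at every step.

The **switching bottleneck** is the cost of changing the candidate under evaluation. Mini-META makes $O(\gamma_T)$ switches, whereas BBKB and BPE are free to switch at every step.

### 1.2 Contributions

We introduce Sat-META, which keeps adding candidates to a batch while their certified suboptimality is small compared with their remaining uncertainty. For any optimistic acquisition function, it has the per-step regret guarantee and the switch bound of mini-META. It needs only $O(\log T)$ batches, and it evaluates the acquisition function on $\mathcal A$ once per batch. Optimism is a stronger hypothesis than the one in [1], but it covers both of their examples: GP-UCB directly, and GP-EI after a reformulation.

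The table compares guarantees under bounded RKHS norm. Logarithmic factors are omitted, except in the batch counts that are themselves logarithmic.

| Method | Regret | Batches | Switches | Time |
|---|---|---|---|---|
| BBKB [7] | $\gamma_T\sqrt T$ | $\gamma_T$ | $\le T$ | $TN\gamma_T^2+T\gamma_T^3$ |
| mini-GP-UCB/EI [1] | $\gamma_T\sqrt T$ | $\gamma_T$ | $\gamma_T$ | $T+N\gamma_T^3+\gamma_T^4$ |
| BPE [4, 5], direct implementation | $\sqrt{T\gamma_T}$ | $\log\log T$ | $\le T$ | $NT^2+T^3$ |
| **Sat-GP-UCB/EI** | $\gamma_T\sqrt T$ | $\log T$ | $\gamma_T$ | $T+N\gamma_T+\gamma_T^\omega$ |
| **Sat-BPE** | $\sqrt{T\gamma_T}$ | $\log\log T$ | $\gamma_T$ | $T+N\gamma_T+\gamma_T^\omega$ |

The regret and batch count in the last row were known. Our contribution there is to attain them with this running time and this number of switches.

We also prove that $\widetilde\Omega(N\gamma_T)$ kernel evaluations are needed, in the worst case, to gain anything from the kernel. For kernels accessed through their values, our running time is therefore optimal up to logarithms when $N\ge\gamma_T^{\omega-1}$ and the regret bound improves on that of unstructured bandits.

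## 2 Preliminaries

**Notation.** We assume $0<k(x,x)\le1$ and $T\ge4$, and treat $\lambda=\xi^2>0$ as a constant. A *batch* is a block of steps chosen before any of their feedback is seen. A kernel evaluation, an operation on real numbers and a uniform random draw each take unit time. The notation $\widetilde O$ hides powers of $\log(NT/\delta)$.

Fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in time $O(m^\omega)$. Block recursion then inverts and factorizes positive definite matrices at the same cost [13]. One may take $\omega=2.38$ [14], or $\omega=3$ for classical arithmetic.

**Gaussian processes.** A *design* is a list $D=((z_1,B_1),\dots,(z_h,B_h))$ of candidates with positive integer multiplicities. It has $|D|=h$ entries and $t(D)=\sum_jB_j$ evaluations, which are numbered entry by entry. Thus $|D|$ bounds both the number of switches and the number of unique candidates.

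Let $Z_D=(z_j)_j$, let $\bar y$ contain the average feedback of each entry, and put $M_D=(k(Z_D,Z_D)+\operatorname{diag}(\lambda/B_j))^{-1}$. The exact posterior is

$$
\mu_D(x)=k(x,Z_D)M_D\bar y,\qquad k_D(x,x')=k(x,x')-k(x,Z_D)M_Dk(Z_D,x'), \tag{1}
$$

with $\sigma_D^2(x)=k_D(x,x)$. We write $\mu_t,\sigma_t$ for the posterior after $t$ evaluations.

The maximum information gain $\gamma_T$ is the largest value of $\frac12\log\det(\mathbf I+k(X,X)/\lambda)$ over sequences $X\in\mathcal A^T$. We replace it by $1$ if it is smaller.

We use three standard facts. Appending $(z,B)$ to $D$ gives a design $D'$ with

$$
k_{D'}(x,x')=k_D(x,x')-\frac{k_D(x,z)k_D(z,x')}{\sigma_D^2(z)+\lambda/B},\qquad \sigma_{D'}^{-2}(z)=\sigma_D^{-2}(z)+B/\lambda. \tag{2}
$$

If $t(D)\le T$ and $D_j$ consists of the first $j$ entries, the determinant chain rule gives

$$
\sum_{j\le |D|}\log\bigl(1+B_j\sigma_{D_{j-1}}^2(z_j)/\lambda\bigr)\le2\gamma_T. \tag{3}
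$$

In feature space, the posterior precision lies between $\mathbf I$ and $(1+T/\lambda)\mathbf I$. Hence

$$
(1+T/\lambda)^{-1}\le\sigma_D^2(x)/k(x,x)\le1. \tag{4}
$$

**Optimistic acquisition functions.** Let $u_t$ and a positive non-decreasing sequence $G_t$ be computable from the first $t$ observations. We call $u_t$ *optimistic* if, whenever a batch starts after step $t$,

$$
u_t(x^\star)\ge f^\star\qquad\text{and}\qquad u_t(x)\le f(x)+G_t\sigma_t(x)\quad\text{for all }x. \tag{O}
$$

The maximizer of $u_t$ then satisfies $f^\star-f(x)\le G_t\sigma_t(x)$, which is the hypothesis of [1, Theorem 4.1].

## 3 Efficient GP Optimization With Saturated Batches

Our method combines a rule that decides which candidates may join a batch with a fast procedure that finds them.

### 3.1 A meta-algorithm that uses few batches

Fix thresholds $\tau:\mathcal A\to(0,\infty]$, a gain $a>0$ and an integer budget $n\le T$. To *offer* a candidate $z$ to $D$ means the following. If $\sigma_D(z)\ge\tau(z)$ and $t(D)<n$, append $z$ with multiplicity

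$$
B=\min\bigl\{\lceil a\lambda/\tau(z)^2\rceil,\ n-t(D)\bigr\}. \tag{5}
$$

Otherwise do nothing. This adapts the repetition rule of [1].

Given a tolerance $\rho\in(1,2]$, the subroutine Variances returns $\tilde\sigma$ with $\sigma_D\le\tilde\sigma\le\rho\sigma_D$. The subroutine Saturate makes offers until the budget is spent or $\sigma_D\le\rho\tau$ everywhere.

> **Algorithm 1: Sat-META.** Input: $C\in(1,2]$, $T$, $\delta$, $(u_t,G_t)$.
>
> Set $\rho=C^{1/4}$, $a=\rho^2-1$, $n=T$, $D=\emptyset$ and $\bar u\equiv\infty$. Give each subroutine call failure probability $\delta/(2T)$. While $t:=t(D)<T$:
>
> 1. Compute $\tilde\sigma=\text{Variances}(D)$.
> 2. Set $\bar u\leftarrow\min(\bar u,u_t)$ and choose $x^+\in\arg\max\bar u$.
> 3. Set $\tau(x)=\rho^{-3}\bigl[\tilde\sigma(x)+(\bar u(x^+)-\bar u(x))/G_t\bigr]$.
> 4. Offer $x^+$ to $D$. If $t(D)<T$, call Saturate.
> 5. Evaluate all new entries as one batch.

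Starting a batch with the optimistic candidate and filling it with uncertain ones goes back to Contal et al. [12], and running minima of confidence bounds are standard. Here the thresholds depend on the candidate, and they determine the size of the batch.

### 3.2 Posterior variances of all candidates

With explicit features, a variance is a squared norm and can be estimated by random projection, as is done for leverage scores and optimal designs [15, 16]. In (1), however, it is a difference of two nearly equal terms. Projecting the second term gives an error proportional to $k(x,x)$, while the variance may be of order $1/T$. We avoid this cancellation by probing the posterior covariance itself, in random blocks of about $|D|$ candidates.

**Theorem 3.1.** *Let $t(D)\le T$, $m=|D|+1$, $\rho=1+\epsilon\in(1,2]$ and $\Lambda=\lceil\log_2(1+T/\lambda)\rceil$. There is a randomized procedure Variances that, with probability at least $1-\delta$, returns $\tilde\sigma$ with $\sigma_D\le\tilde\sigma\le\rho\sigma_D$ on all of $\mathcal A$. It uses space $\widetilde O(N+m^2)$ and time*

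$$
O\bigl((Nm+m^\omega)\,\epsilon^{-2}\Lambda\log(2N\Lambda/\delta)\bigr).
$$

*Sketch of proof.* Multiplying an $m\times m$ block of $k_D$ by a random sign vector costs $O(m^2)$, or $O(m)$ per candidate. This estimates the diagonal, with an error caused by the off-diagonal entries [17]. Conditioning on at most $m$ additional random candidates makes those entries small on average. The variance removed by the conditioning is a squared norm, so it can be estimated separately. Appendix A.1 has the full proof.

Deflating before probing is the idea behind Hutch++ and Diag++ [18, 19]. The effect of random conditioning is bounded by the telescoping argument of correlation rounding [20, 21]. To our knowledge, their combination with random blocks and the resulting running time are new.

### 3.3 Saturating a design

Recomputing all variances after each accepted offer would be too slow. We use the sample-and-prune principle from linear programming and parallel greedy algorithms [22, 23].

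> **Algorithm 2: Saturate.** Input: $D,\tau,a,\rho,n,\delta$, with $t(D)<n$.
>
> Set $S=\{x:\tau(x)<\infty\}$, $r=2+\lfloor\log_2N\rfloor+\lfloor\log_{5/4}(1+T)\rfloor$ and $m_0=\lceil8\log(2r/\delta)\rceil$. While $S\ne\emptyset$, for at most $r$ rounds:
>
> 1. Draw $m=|D|+m_0$ independent uniform candidates from $S$ and offer them in order, using exact variances.
> 2. If $t(D)=n$, return *full*.
> 3. Compute $\tilde\sigma=\text{Variances}(D)$ with failure probability $\delta/(2r)$.
> 4. Set $S\leftarrow\{x\in S:\tilde\sigma(x)>\rho\tau(x)\}$.
>
> Return *saturated*.

**Lemma 3.2.** *With probability at least $1-\delta$, Saturate either returns full or returns a design with $\sigma_D\le\rho\tau$ everywhere. If the returned design has $h-1$ entries, it uses time $\widetilde O((\rho-1)^{-2}(Nh+h^\omega))$ and space $\widetilde O(N+h^2)$.*

The proof is in Appendix A.2.

## 4 Meta-analysis of regret, batches and computation

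We first analyze a generic acquisition function and then specialize. Let $A$ bound the time needed to evaluate $u_t$ on $\mathcal A$ and to compute $G_t$.

**Theorem 4.1.** *Fix any kernel, any finite $\mathcal A$ and any $C\in(1,2]$. Outside an event of probability $\delta$, whenever (O) holds, Sat-META has the following properties.*

- **(a)** *At every step, $r_t\le CG_t\sigma_{t-1}(x_t)$. Consequently $R_T\le CG_T\sqrt{2(1+\lambda)T\gamma_T}$.*
- **(b)** *The numbers of switches and of unique candidates are at most $1+4\gamma_T/\log C$.*
- **(c)** *It uses $O(\log T)$ batches.*
- **(d)** *It runs in time $\widetilde O(T+A+N\gamma_T+\gamma_T^\omega)$ and space $\widetilde O(N+\gamma_T^2)$, besides the workspace of $u_t$.*

*The constants in (c) and (d) are polynomial in $1/(C-1)$.*

In (a), $\sigma_{t-1}$ accounts for all earlier steps, including those whose feedback is still pending. The sequential guarantee therefore survives up to a factor arbitrarily close to one. The bound in (c) depends on neither the kernel nor $N$.

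Throughout the analysis we work on the event that all subroutine calls succeed. On this event $\tau(x^+)\le\sigma_D(x^+)/\rho^2$, so the first offer of each batch is accepted. There are thus at most $T$ batches, and a union bound shows that the event has probability at least $1-\delta$.

### 4.1 Regret and switches

**Lemma 4.2.** *Statements (a) and (b) hold.*

*Proof.* Consider a batch that starts after step $t$. By (O), we have $f^\star\le\bar u(x^\star)\le\bar u(x^+)$ and $f(x)\ge\bar u(x)-G_t\tilde\sigma(x)$. Hence

$$
f^\star-f(x)\le\rho^3G_t\tau(x)\quad\text{for all }x.
$$

Let step $s$ belong to an entry for $z$ in this batch. When $z$ was accepted, its standard deviation was at least $\tau(z)$. Fewer than $a\lambda/\tau(z)^2$ repetitions from that entry precede step $s$. By (2),

$$
\sigma_{s-1}^{-2}(z)\le(1+a)\tau(z)^{-2}=\rho^2\tau(z)^{-2}.
$$

Thus $r_s\le\rho^4G_t\sigma_{s-1}(z)\le CG_s\sigma_{s-1}(x_s)$. For the cumulative bound, use Cauchy–Schwarz, the inequality $v\le(1+\lambda)\log(1+v/\lambda)$ on $[0,1]$, and (3) with unit multiplicities.

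Every entry except possibly the last contributes at least $\log(1+a)=\frac12\log C$ to (3). This proves (b). ∎

### 4.2 Batches and computation

**Lemma 4.3.** *Let $\epsilon=\rho-1$ and $p=\lceil\log(16/\epsilon)/\log\rho\rceil$. The number of batches is at most*

$$
2+p\left(1+\frac4\epsilon\log_+\Bigl(4\epsilon^{-3/2}\sqrt{T/\lambda}\Bigr)\right).
$$

*Sketch of proof.* A saturated batch shrinks the uncertainty of all candidates whose index is near the maximum. If $\max\bar u$ barely moves for $p$ batches, these uncertainties become too small to explain the excess $\max\bar u-f^\star$. Appendix A.3 turns this observation into a geometrically decreasing potential.

This gives (c). By (b), Theorem 3.1 and Lemma 3.2, each batch is planned in time $A+\widetilde O(N\gamma_T+\gamma_T^\omega)$. Averaging the feedback takes $O(T)$ time overall and one stored number per entry. This gives (d) and completes the proof of Theorem 4.1.

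### 4.3 Three instances

The proofs for this subsection are in Appendix A.4.

**Sat-GP-UCB.** Take $u_t=\mu_t+\beta_t\tilde\sigma$ and $G_t=(1+\rho)\beta_t$. Write $K_t$ for the kernel matrix of $x_1,\dots,x_t$.

**Corollary 4.4.** *In each setting below, with probability at least $1-2\delta$, Sat-GP-UCB uses $O(\log T)$ batches, $O(\gamma_T)$ switches and time $\widetilde O(T+N\gamma_T+\gamma_T^\omega)$, and has the stated regret.*

1. *If $f\sim GP(0,k)$ and $\beta_t=\sqrt{2\log(NT/\delta)}$, then $R_T=O(\sqrt{T\gamma_T\log(NT/\delta)})$.*
2. *If $\|f\|_k\le F$ and $\beta_t=F+\sqrt{\log\det(\mathbf I+K_t/\lambda)+2\log(1/\delta)}$, then $R_T=\widetilde O((F+\sqrt{\gamma_T})\sqrt{T\gamma_T})$.*

**Sat-GP-EI.** Suppose $k(x,x)=1$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Set $w=\sqrt{\pi/2}\,\beta_t\tilde\sigma$ and $z=(\mu_t-\max\mu_t)/w$. The expected improvement is $\mathrm{EI}=w\cdot(z\Phi(z)+\varphi(z))$. If $x^\circ$ maximizes it and $z^\circ=z(x^\circ)$, we use

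$$
u_t=\mu_t+\frac{\varphi(z^\circ)}{\Phi(z^\circ)}\,w .
$$

A related correspondence for the probability of improvement appears in [24].

**Corollary 4.5.** *This index is maximized at $x^\circ$. With a suitable $G_t=O(\beta_t\sqrt{\log T})$, Corollary 4.4 holds for it with an additional factor $O(\sqrt{\log T})$ in the regret.*

**Sat-BPE.** To remove the extra $\sqrt{\gamma_T}$ from the frequentist regret, we follow BPE [4]: eliminate candidates, and fit each posterior to a single batch. The batch budgets are of the kind used in [5]. We use larger gains in the early batches, which makes the numbers of switches summable.

Let $\ell_j=(3/2)^{j+1}$, and let $J$ be the least $j\ge0$ with $2^{\ell_j}\ge\sqrt T$. Put

$$
n_j=\lfloor T2^{-\ell_j}\rfloor,\qquad a_j=2^{\ell_j/6},\qquad \beta=F+\sqrt{2\log(N(J+1)/\delta)}.
$$

> **Algorithm 3: Sat-BPE.** Initially all candidates are active. For $j=J,J-1,\dots,0$:
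>
> 1. For $s=\frac12,\frac14,\dots$, call Saturate from the empty design with $\rho=2$, gain $a_j$, budget $n_j$ and failure probability $\delta/T^2$. Use $\tau=s$ on active candidates and $\tau=\infty$ elsewhere. Stop at the first value $s=s_j$ for which the call returns *full* or $s\le T^{-1/2}$.
> 2. Let $D_j$ be the design from the preceding call, or the empty design if there was none. Evaluate $D_j$ as one batch.
> 3. Keep the active candidates whose $\mu_{D_j}$ is within $8\beta s_j$ of its maximum over the active set.
>
> Finally, evaluate one active candidate for all remaining steps.

**Theorem 4.6.** *If $\|f\|_k\le F$, then with probability at least $1-2\delta$ Sat-BPE has regret $O(\beta\sqrt{T\gamma_T})$. On the same event it uses $J+2=O(\log\log T)$ batches at most, no more than $1+35\gamma_T$ switches, time $\widetilde O(T+N\gamma_T+\gamma_T^\omega)$ and space $\widetilde O(N+\gamma_T^2)$.*

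None of these algorithms needs to know $\gamma_T$.

### 4.4 A matching computational lower bound

Let $\mathcal A=\{1,\dots,N\}$. Let $\mathcal K_m$ consist of the kernels $k_c(x,x')=\mathbf 1\{c(x)=c(x')\}$ for labelings $c:\mathcal A\to\{1,\dots,2m\}$. They have rank at most $2m$, so $\gamma_T\le m\log(1+T/\lambda)$. The learner knows the family, but accesses the kernel only by evaluating entries. Block kernels also underlie query lower bounds for supervised kernel learning [25, 26].

**Theorem 4.7.** *Let $N\ge\max(8,2m)$, and consider any randomized, fully sequential learner.*

1. *There are $k\in\mathcal K_m$ and $f$ with $\|f\|_k\le F$ on which, with probability at least $1/4$, the learner makes more than $Nm/256$ kernel evaluations or has regret*
$$R_T\ge\tfrac18\min\{FT,\ \xi\sqrt{NT}\}.$$
2. *Suppose $T\le N/8$ and the learner never makes more than $Nm/256$ kernel evaluations. Then for some $k\in\mathcal K_m$, its expected regret under $f\sim GP(0,k)$ is $\Omega(T/\sqrt{\log(2m)})$.*

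The regret in the first statement is the minimax rate for $N$ unrelated arms. The worst case therefore has a threshold at $N\gamma_T$ kernel evaluations, up to logarithms. Below it the kernel does not help, and above it Sat-BPE attains $\widetilde O(\sqrt{T\gamma_T})$. The proof is in Appendix A.5.

## 5 Conclusions, limitations and open problems

Order-optimal regret, few batches and $O(\gamma_T)$ switches can be obtained together. Up to logarithms, the cost is that of reading the feedback, reading $\gamma_T$ columns of the kernel matrix, and factorizing one $\gamma_T\times\gamma_T$ matrix.

Our running times concern finite candidate sets. The proofs of Theorem 4.1(a)–(c) also apply to infinite sets on which the maxima exist, given exact variances and an oracle that finds an acceptable offer whenever there is one. We claim no such improvement for acquisition functions that satisfy only the weaker hypothesis of [1].

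The lower bound treats the kernel as a black box, so particular kernels may admit faster algorithms. Whether the term $\gamma_T^\omega$ is necessary when $N<\gamma_T^{\omega-1}$ remains open.

Finally, we assume a known horizon and exact arithmetic, and we report no experiments. The repetitions in the variance estimator may outweigh its advantage when $\gamma_T$ is small.

## A Proofs of Sections 3 and 4

### A.1 Proof of Theorem 3.1

Define the positive semidefinite matrix

$$
\Sigma_{xz}=\frac{k_D(x,z)}{\sqrt{k(x,x)k(z,z)}}.
$$

We never form it in full. We compute $M_D$ once, in time $O(m^\omega)$. For lists $E,E'$ of at most $m$ candidates, (1) then lets us form $\Sigma_{EE'}$ in time $O(m^\omega)$. It also lets us multiply $\Sigma_{EE'}$ by a vector in time $O(m^2)$, without forming it.

**Lemma A.1.** *Suppose $S\subseteq\mathcal A$ is nonempty and $\Sigma_{xx}\le v$ on $S$, for a known $v>0$. In time $O(|S|m+m^\omega)$ one can generate $(Y_x)_{x\in S}$ with $\mathbb EY_x=\Sigma_{xx}$ and $\operatorname{Var}Y_x\le4v^2$.*

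*Proof.* **Construction.** Draw $q$ uniformly from $\{0,\dots,m-1\}$, and draw $z_1,\dots,z_m$ uniformly from $S$, all independently. Put $Z=(z_1,\dots,z_q)$ and factor $LL^\top=\Sigma_{ZZ}+v\mathbf I$. Define, without computing them individually,

$$
p_x=L^{-1}\Sigma_{Zx},\qquad \Sigma'_{xz}=\Sigma_{xz}-p_x^\top p_z.
$$

The matrix $\Sigma'$ is the covariance obtained from $\Sigma$ by observing $Z$ with noise variance $v$. It is positive semidefinite, so $\|p_x\|^2\le v$ on $S$.

Independently shuffle $S$ and cut it into $\lceil|S|/m\rceil$ groups of size at most $m$. Let $E(x)$ be the group containing $x$. Draw independent uniform signs $\zeta\in\{\pm1\}^q$ and $\chi\in\{\pm1\}^S$, and set

$$
Y_x=(\zeta^\top p_x)^2+\chi_x\sum_{z\in E(x)}\Sigma'_{xz}\chi_z.
$$

**Mean and variance.** Given $Z$ and the groups, the two terms are independent, with means $\|p_x\|^2$ and $\Sigma'_{xx}$. The conditional mean is therefore always $\Sigma_{xx}$. The conditional variance is at most

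$$
2\|p_x\|^4+\sum_{z\in E(x)\setminus\{x\}}(\Sigma'_{xz})^2.
$$

A given $z\ne x$ belongs to $E(x)$ with probability at most $\min\{1,(m-1)/(|S|-1)\}\le m/|S|$. Hence

$$
\operatorname{Var}Y_x\le2v^2+\frac m{|S|}\,\mathbb E\sum_{z\in S}(\Sigma'_{xz})^2. \tag{6}
$$

Let $\Sigma^{(j)}$ be the covariance after observing $z_1,\dots,z_j$ with noise variance $v$, so that $\Sigma'=\Sigma^{(q)}$. Its diagonal is at most $v$ on $S$. The rank-one update in (2) gives

$$
\bigl(\Sigma^{(j)}_{x z_{j+1}}\bigr)^2
=\bigl(\Sigma^{(j)}_{z_{j+1}z_{j+1}}+v\bigr)\bigl(\Sigma^{(j)}_{xx}-\Sigma^{(j+1)}_{xx}\bigr)
\le2v\bigl(\Sigma^{(j)}_{xx}-\Sigma^{(j+1)}_{xx}\bigr).
$$

Since $q$ is uniform, and $z_{j+1}$ is uniform and independent of $\Sigma^{(j)}$, the last term of (6) equals

$$
\sum_{j=0}^{m-1}\mathbb E\bigl(\Sigma^{(j)}_{x z_{j+1}}\bigr)^2\le2v\,\Sigma_{xx}\le2v^2.
$$

**Cost.** Forming $\Sigma_{ZZ}$ and $L^{-1}$ takes time $O(m^\omega)$. For each group $E$ we need the two vectors

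$$
(\zeta^\top p_x)_{x\in E}=\Sigma_{EZ}L^{-\top}\zeta,\qquad
\Sigma'_{EE}\chi_E=\Sigma_{EE}\chi_E-\Sigma_{EZ}L^{-\top}L^{-1}\Sigma_{ZE}\chi_E.
$$

Evaluated from right to left, they cost $O(m^2)$. Summing over the groups gives $O(|S|m+m^2)$. ∎

Put $\alpha=\epsilon/8$. By Chebyshev's inequality, the average of $\lceil16/\alpha^2\rceil$ independent copies of $Y_x$ is within $\alpha v$ of $\Sigma_{xx}$ with probability at least $3/4$. Let $\widehat\Sigma_x$ be a median of $\lceil8\log(2N\Lambda/\delta)\rceil$ independent such averages. Hoeffding's inequality and a union bound give, with probability at least $1-\delta/\Lambda$,

$$
|\widehat\Sigma_x-\Sigma_{xx}|\le\alpha v\quad\text{for all }x\in S. \tag{7}
$$

The procedure Variances starts with $S=\mathcal A$ and $v=1$, and repeats the following at most $\Lambda$ times. It computes $\widehat\Sigma$ on $S$. For each $x$ with $\widehat\Sigma_x\ge3v/8$, it outputs

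$$
\tilde\sigma^2(x)=k(x,x)(\widehat\Sigma_x+\alpha v)
$$

and removes $x$ from $S$. It then halves $v$. Any candidate left at the end receives $\tilde\sigma=1$.

Suppose (7) holds in the current iteration. A removed candidate has $\Sigma_{xx}\ge v/4$, and therefore

$$
\Sigma_{xx}\le\widehat\Sigma_x+\alpha v\le(1+8\alpha)\Sigma_{xx}\le\rho^2\Sigma_{xx}.
$$

A retained candidate has $\Sigma_{xx}<v/2$, so Lemma A.1 applies in the next iteration. Thus (7) holds in all iterations with probability at least $1-\delta$. On that event, a candidate retained $\Lambda$ times would have $\Sigma_{xx}<2^{-\Lambda}$, contradicting (4).

Multiplying the cost in Lemma A.1 by the number of copies gives the time bound. The space holds a constant number of $m\times m$ matrices and logarithmically many averages per candidate. ∎

### A.2 Proof of Lemma 3.2

All calls to Variances succeed except with probability $\delta/2$. When they do, a candidate removed from $S$ has $\sigma_D\le\rho\tau$, and this persists because variances only decrease. A candidate retained in step 4 has $\sigma_D>\tau$. It remains to show that the limit of $r$ rounds does not interrupt the procedure, and to bound the cost.

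**Number of rounds.** Fix a round. Let $V_j=\{x\in S:\sigma_D(x)\ge\tau(x)\}$ just before offer $j$. These sets decrease with $j$. Define $I_j=1$ if offer $j$ is accepted, or $|V_j|\le|S|/2$, or the budget is already spent. Otherwise let $I_j=0$.

Conditionally on the past, $I_j=1$ has probability at least $1/2$. By the Azuma–Hoeffding inequality, $\sum_jI_j\ge m/4$ except with probability $e^{-m/8}\le\delta/(2r)$.

On this event, a round that does not return *full* has one of two outcomes.

- Some $V_j$ has at most $|S|/2$ elements. The next set $S$ is contained in $V_j$, so its size at least halves.
- At least $m/4$ offers are accepted. Then $|D|+m_0$ grows by a factor of at least $5/4$.

The first outcome occurs at most $1+\lfloor\log_2N\rfloor$ times. Since $|D|\le T$, the second occurs at most $\lfloor\log_{5/4}(1+T)\rfloor$ times. Together these are $r-1$ rounds. With total probability at least $1-\delta$, the procedure therefore empties $S$ or returns *full*.

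**Cost of the offers.** Form the $m\times m$ posterior covariance $P$ of the draws in time $O(m^\omega)$. Ignoring the budget for now, decide the offers recursively. A single offer is decided by its diagonal entry. For a longer list, first process the first half. If $E$ is the accepted sublist, replace the covariance $P_{22}$ of the second half by

$$
P_{22}-P_{2E}\bigl(P_{EE}+\operatorname{diag}(\lambda/B_j)_{j\in E}\bigr)^{-1}P_{E2},
$$

and then process the second half. This reproduces the sequential decisions exactly. Finally, truncate the accepted list at the budget.

The cost satisfies $c(m)\le2c(\lceil m/2\rceil)+O(m^\omega)$, so it is $O(m^\omega)$. Since $m\le h+m_0$ and there are at most $r$ rounds, Theorem 3.1 gives the stated time and space. ∎

### A.3 Proof of Lemma 4.3

Number the batches $1,\dots,b$ and assume $b\ge2$. Write $\sigma_{(i)},G_{(i)},\bar u_i,x_i^+$ for the quantities used to set the thresholds of batch $i$. Put

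$$
U_i=\max\bar u_i,\qquad d_i(x)=\frac{U_i-\bar u_i(x)}{G_{(i)}}.
$$

Every batch $i<b$ ends saturated. Since $\tilde\sigma\le\rho\sigma_{(i)}$,

$$
\sigma_{(i+1)}(x)\le\rho\tau(x)\le\frac{\sigma_{(i)}(x)+d_i(x)}{\rho}.
$$

We have $\sum_{l\ge1}\rho^{-l}=1/\epsilon$ and $\rho^{-p}\le\epsilon/16$. Iterating, for $i+p\le b$,

$$
\sigma_{(i+p)}(x)\le\frac\epsilon{16}\sigma_{(i)}(x)+\frac1\epsilon\max_{i\le j<i+p}d_j(x). \tag{8}
$$

Define

$$
P_i=\{x:\bar u_i(x)\ge f^\star\},\quad s_i=\max_{x\in P_i}\sigma_{(i)}(x),\quad e_i=\frac{U_i-f^\star}{G_{(i)}},\quad \Psi_i=\max\Bigl\{e_i,\frac{\epsilon s_i}4\Bigr\}.
$$

By (O), $x_i^+\in P_i$ and $0\le e_i\le\sigma_{(i)}(x_i^+)$. The sets $P_i$ are nested and decreasing. The sequences $s_i$, $e_i$ and $\Psi_i$ are non-increasing, and $\Psi_1\le1$.

We claim that $\Psi_{i+p}\le(1-\epsilon/4)\Psi_i$ whenever $i+p\le b$.

First let $x\in P_{i+p}$. Then $\sigma_{(i)}(x)\le4\Psi_i/\epsilon$, and $d_j(x)\le e_j\le\Psi_i$ for $i\le j<i+p$. By (8),

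$$
\frac{\epsilon s_{i+p}}4\le\frac\epsilon4\Bigl(\frac{\Psi_i}4+\frac{\Psi_i}\epsilon\Bigr)\le\frac{\Psi_i}2.
$$

Next let $x=x_{i+p}^+$. For the same $j$ we have $\bar u_j(x)\ge U_{i+p}$ and $G_{(j)}\le G_{(i+p)}$. Hence

$$
d_j(x)\le e_j-\frac{U_{i+p}-f^\star}{G_{(j)}}\le\Psi_i-e_{i+p}.
$$

Now (8) gives $e_{i+p}\le\Psi_i/4+(\Psi_i-e_{i+p})/\epsilon$, that is,

$$
e_{i+p}\le\frac{1+\epsilon/4}{1+\epsilon}\Psi_i\le(1-\epsilon/4)\Psi_i.
$$

This proves the claim.

The first entry of batch $b-1$ does not exhaust the budget, so its threshold satisfies $a\lambda/\tau(x_{b-1}^+)^2<T$. As $a\ge\epsilon$, we get $s_{b-1}\ge\tau(x_{b-1}^+)>\sqrt{\epsilon\lambda/T}$. Therefore

$$
\frac\epsilon4\sqrt{\frac{\epsilon\lambda}T}\le\Psi_{b-1}\le\exp\Bigl(-\frac\epsilon4\Bigl\lfloor\frac{b-2}p\Bigr\rfloor\Bigr).
$$

Rearranging proves the lemma. ∎

### A.4 Proofs of Section 4.3

We use the standard normal bounds, valid for $z\ge0$,

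$$
1-\Phi(z)\le\tfrac12e^{-z^2/2},\qquad \sqrt{2/\pi}\le\frac{\varphi(z)}{1-\Phi(z)}\le1+z. \tag{9}
$$

*Proof of Corollary 4.4.* In both settings, with probability at least $1-\delta$,

$$
|f(x)-\mu_t(x)|\le\beta_t\sigma_t(x)\quad\text{for all }x\text{ and all }t<T. \tag{10}
$$

In the Bayesian setting, $f(x)$ has conditional law $\mathcal N(\mu_t(x),\sigma_t^2(x))$, so (9) and a union bound give (10). In the frequentist setting, (10) with the stated $\beta_t$ is the confidence bound of [3, Theorem 2] written in kernel form. That theorem applies because the feature space of a finite set is finite-dimensional.

Together with $\sigma_t\le\tilde\sigma\le\rho\sigma_t$, inequality (10) implies (O). By (1), all posterior means cost $O(N|D|+|D|^\omega)$. The log-determinant equals $\log\det(\mathbf I+W^{1/2}k(Z_D,Z_D)W^{1/2}/\lambda)$ with $W=\operatorname{diag}(B_j)$, and costs $O(|D|^\omega)$. Apply Theorem 4.1. ∎

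*Proof of Corollary 4.5.* For a standard normal $X$ and any real $z$,

$$
z\Phi(z)+\varphi(z)=\mathbb E(z+X)_+\ge\mathbb E\bigl[(z+X)\mathbf 1\{X>-z^\circ\}\bigr]=z\Phi(z^\circ)+\varphi(z^\circ).
$$

Thus $\mathrm{EI}(x)\ge\Phi(z^\circ)(u_t(x)-\max\mu_t)$, with equality at $x^\circ$. It follows that $x^\circ$ maximizes $u_t$.

Let $x'$ maximize $\mu_t$. Since $z^\circ\le0$,

$$
w(x^\circ)\varphi(z^\circ)\ge\mathrm{EI}(x^\circ)\ge\mathrm{EI}(x')=w(x')\varphi(0).
$$

By (4), this gives $(z^\circ)^2\le\log(\rho^2(1+T/\lambda))$. Equations (9) and (10) now imply (O) with

$$
G_t=\beta_t\Bigl[1+\rho\sqrt{\pi/2}\Bigl(1+\sqrt{\log(\rho^2(1+T/\lambda))}\Bigr)\Bigr].
$$

Computing the index takes $O(N)$ additional time. Apply Theorem 4.1. ∎

*Proof of Theorem 4.6.* Since $\ell_j\ge j+1$, the budgets sum to less than $T$. Minimality of $J$ and $T\ge4$ give $2^{\ell_J}\le T^{3/4}$. Hence $n_j\ge1$ and $n_j\ge T2^{-\ell_j-1}$. There are at most $(J+1)\log_2T\le T^2$ calls to Saturate, so all succeed with probability at least $1-\delta$.

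**Switches and cost.** By (3), every call returns at most $1+2\gamma_T/\log2\le4\gamma_T$ entries. Lemma 3.2 and (1) give the time and space bounds. No entry of $D_j$ is truncated, so

$$
|D_j|\le\frac{2\gamma_T}{\log(1+a_j)}\le\frac{12\gamma_T}{\ell_j\log2}.
$$

Since $\sum_j1/\ell_j\le2$, the run has at most $1+35\gamma_T$ entries, including the final one.

**Accuracy of the designs.** On the active set, $\sigma_{D_j}\le4s_j$. This follows from saturation at threshold $2s_j$, or from $k(x,x)\le1$ if $s_j=1/2$.

If the call at $s_j$ returns *full*, its at most $4\gamma_T$ entries account for $n_j$ evaluations. Each has multiplicity at most $(1+\lambda)a_j/s_j^2$. Therefore

$$
s_j^2\le\frac{4(1+\lambda)a_j\gamma_T}{n_j}\le\frac{8(1+\lambda)\gamma_T}T\,2^{7\ell_j/6}. \tag{11}
$$

The final bound also holds if the search stops because $s_j\le T^{-1/2}$.

**Confidence.** We use the fixed-design argument of [27]. For a design $D$ and $w=M_Dk(Z_D,x)$, expanding (1) gives

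$$
\sigma_D^2(x)=\Bigl\|k(x,\cdot)-\sum_iw_ik(z_i,\cdot)\Bigr\|_k^2+\lambda\sum_i\frac{w_i^2}{B_i}.
$$

The design $D_j$ is chosen before its noise is drawn. Conditionally on the past, $\mu_{D_j}(x)-f(x)$ is therefore Gaussian, with absolute mean at most $F\sigma_{D_j}(x)$ and variance at most $\sigma_{D_j}^2(x)$.

By (9) and a union bound, $|\mu_{D_j}-f|\le\beta\sigma_{D_j}$ for all $j$ and all candidates, except with probability $\delta$. The error on the active set is then at most $4\beta s_j$. So $x^\star$ is never eliminated, and every survivor of stage $j$ has gap at most $16\beta s_j$.

**Regret.** Stage $J$ costs at most $2Fn_J\le2F\sqrt T$. For $1\le j\le J$, we have $\ell_{j-1}=2\ell_j/3$. By (11), stage $j-1$ costs at most

$$
16\beta s_jn_{j-1}\le16\beta\sqrt{8(1+\lambda)T\gamma_T}\;2^{-\ell_j/12}.
$$

These terms sum to $O(\beta\sqrt{T\gamma_T})$. The final block costs at most $16\beta s_0T$, which is of the same order. ∎

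### A.5 Proof of Theorem 4.7

First suppose that the learner never makes more than $Q=Nm/256$ kernel queries. For a labeling $c$ and a vector $\theta\in\mathbb R^{2m}$, let $f(x)=\theta_{c(x)}$.

**Hiding one candidate.** Fix $\theta$, a set $S$ of at least $N/2$ candidates, and a label $\ell>m$. Give the candidates outside $S$ fixed labels different from $\ell$. In the *reference* instance, the candidates in $S$ have independent uniform labels in $\{1,\dots,m\}$. In the *planted* instance, an independent uniform candidate $j\in S$ is relabeled $\ell$. Run the learner on both instances with the same internal randomness, and with the same noise for the $i$-th evaluation of each candidate.

Let $p\ge0$ be an integer, and suppose that $p=0$ or $\theta=0$. We claim that

$$
\Pr(\text{the planted run evaluates }j\text{ at most }p\text{ times})\ge\frac34-\frac T{|S|(p+1)}. \tag{12}
$$

Let $H$ be the event that the reference run evaluates $j$ at most $p$ times and includes $j$ in at most $m/8$ off-diagonal kernel queries. The reference run is independent of $j$, so Markov's inequality gives

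$$
\Pr(H^c)\le\frac T{|S|(p+1)}+\frac{16Q}{|S|m}\le\frac T{|S|(p+1)}+\frac18.
$$

Let $H'$ be the event that the original label of $j$ differs from the labels of its first $\lfloor m/8\rfloor$ off-diagonal query partners in the planted run. That run does not depend on the original label, so $\Pr((H')^c)\le1/8$.

On $H\cap H'$ the two runs coincide. Indeed, a first discrepancy could only come from an evaluation of $j$ or from an off-diagonal query involving $j$. Such an evaluation does not occur if $p=0$, and gives identical feedback if $\theta=0$. Such a query is among the first $\lfloor m/8\rfloor$, so it returns $0$ in both runs. This proves (12).

**Part 1.** Take $S=\mathcal A$, $\ell=m+1$, $\theta=0$ and $p=\lfloor4T/N\rfloor$. The probability in (12) is at least $1/2$. Now raise $\theta_\ell$ to

$$
\Delta=\min\Bigl\{F,\frac\xi4\sqrt{N/T}\Bigr\}.
$$

The planted function becomes $\Delta k(j,\cdot)$, whose norm is $\Delta\le F$.

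The event in (12) is determined by the first $p$ potential observations at $j$, together with variables whose law has not changed. By Pinsker's inequality, its probability changes by at most $\Delta\sqrt p/(2\xi)\le1/4$. With probability at least $1/4$, therefore,

$$
R_T\ge\Delta(T-p)\ge\frac{\Delta T}2\ge\frac18\min\{FT,\xi\sqrt{NT}\}.
$$

By averaging, the same holds for some fixed labeling.

For an unrestricted learner, apply this conclusion to the learner that follows it until it attempts more than $Q$ queries, and thereafter plays arbitrarily without querying. The two learners agree unless the original exceeds the budget. This proves part 1.

**Part 2.** Give the labels $m+1,\dots,2m$ to $m$ distinct uniformly random candidates. Give all other candidates independent uniform labels in $\{1,\dots,m\}$. Draw $\theta\sim\mathcal N(0,\mathbf I_{2m})$ independently, so that $f\sim GP(0,k_c)$ given $c$.

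Let $\theta_{(1)}>\theta_{(2)}$ be the two largest coordinates, and let $\ell$ index the largest. The event $\ell>m$ has probability $1/2$ and is independent of these order statistics. On this event, condition on $\theta$ and on the positions of the other $m-1$ singleton labels. What remains is a planted instance with $|S|=N-m+1\ge N/2$.

By (12) with $p=0$ and $T\le N/8$, the best candidate is never evaluated with conditional probability at least $1/2$. Hence

$$
\mathbb ER_T\ge\frac T4\,\mathbb E[\theta_{(1)}-\theta_{(2)}]=\frac T4\int_{\mathbb R}2m\,(1-\Phi(z))\,\Phi(z)^{2m-1}\,dz.
$$

On the interval where $1/(4m)\le1-\Phi(z)\le1/(2m)$, the integrand is at least $1/(2e)$. By (9), this interval lies in $[0,\sqrt{2\log(2m)}]$. Across it, $-\log(1-\Phi)$ increases by $\log2$ and has derivative at most $1+z$. Its length is therefore at least $\log2/(1+\sqrt{2\log(2m)})$.

Thus $\mathbb ER_T=\Omega(T/\sqrt{\log(2m)})$, and averaging over $c$ gives a fixed kernel with the same bound. ∎
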